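# Sharp Thresholds for Approximate Equilibria in Scheduling Games with Non Delay-Averse Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

In scheduling games with machine-dependent priority lists and linear time-dependent processing times, a job that shrinks fast enough can finish earlier by starting later. Borenstein and Tamir showed that such *non delay-averse* jobs may leave a game without a pure Nash equilibrium (NE). We ask how far from stable the game can be.

Normalize the highest machine speed to $1$, let $a>1$ bound the negative deterioration rates, and leave the positive rates unrestricted. We determine the smallest $\alpha$ for which an $\alpha$-approximate NE always exists. On two identical machines it is
$$\mu(a)=\tfrac12\Big(a-1+\sqrt{(a-1)^2+4}\Big),$$
which is the golden ratio for $a=2$. On three or more identical machines, and on two related machines, it is $a$. On three related machines no finite factor suffices. The upper bounds are achieved in polynomial time.

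If no job grows with time, the threshold is still $a$ on two related machines and on eight or more identical machines. For such jobs, every fixed rational $a>1$ and every fixed $1\le\alpha<a$, it is NP-hard to distinguish games with an exact NE from games with no $\alpha$-approximate NE, when the number of identical machines is part of the input.

## 1 Introduction

In a job-scheduling game, every job selects a machine so as to minimize its own completion time, and every machine orders its jobs by a local policy. Borenstein and Tamir [1] studied these games when the length of a job depends on its starting time. They identified *delay-aversion*, the property that a later start never yields an earlier completion, as a source of stability. Delay-averse jobs have a pure NE on identical machines and on two related machines. Without this property a NE may not exist, and deciding whether it does is NP-complete.

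Delay-aversion, however, is a matter of degree. It fails as soon as a job shrinks slightly faster than its machine works. In practice a job would not migrate for a negligible gain, so we ask a quantitative question: *if jobs shrink at most $a$ times faster than the machines work, how large an incentive to migrate can be unavoidable?*

A simple greedy schedule limits every incentive to a factor of $a$, although it ignores the benefit of waiting altogether. We show that on two identical machines one can do better, and we find exactly how much better. On three or more, no guarantee below $a$ is possible.

### 1.1 Notations and Problem Statement

We use the model of [1]. There are $n$ jobs and $m$ machines. Machine $j$ has speed $s_j$ and processes the jobs that select it, from time $0$ and without idling, in the order of its priority list $\pi_j$. If job $i$ starts on $j$ at time $t$, it completes at time $t+p_i(t)/s_j$. A job has one of two forms:

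- *positive deterioration*: $p_i(t)=b_i+a_it$, with $a_i,b_i\ge0$;
- *negative deterioration*: $p_i(t)=\max\{\tau_i,\,b_i-a_it\}$, with $a_i\ge 0$ and $0<\tau_i\le b_i$.

Fixed-length jobs of positive length belong to both types. A game is *negative* if all its jobs have negative deterioration.

We scale the parameters so that the highest speed is $1$, and write $c_i(t)=t+p_i(t)$. A game is **$a$-bounded**, for $a\ge1$, if $a_i\le a$ for every job with negative deterioration. On identical machines, the $1$-bounded games are the delay-averse games of [1].

In a profile $\sigma$, the cost of job $i$ is its completion time $C_i(\sigma)$. The **offer** of machine $j$ to job $i$ is the time at which $j$ completes its jobs that precede $i$ in $\pi_j$. This is the starting time of $i$ on $j$, and it does not depend on the choice of $i$.

**Definition 1.1.** For $\alpha\ge1$, a profile $\sigma$ is an *$\alpha$-NE* if $C_i(\sigma)\le\alpha\, C_i(j,\sigma_{-i})$ for every job $i$ and machine $j$. The *threshold* of a class of games is the infimum of the values $\alpha$ for which every game in the class has an $\alpha$-NE.

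We write $\mu=\mu(a)$. It satisfies
$$\mu=a-1+1/\mu,\qquad 1\le\mu\le a,\qquad \mu^2=(a-1)\mu+1\ge a. \tag{1}$$
Running times refer to rational input.

### 1.2 Related Work

Coordination mechanisms were introduced in [4]. For fixed lengths and machine-dependent priority lists, Ravindran Vijayalakshmi, Schröder and Tamir [9] proved that a NE exists on identical machines and on two related machines, but not always on three related machines. Games with proportional positive deterioration were studied in [2, 7].

The closest work is [1]. It extends the existence results of [9] to delay-averse jobs, where on two related machines the negative rates must not exceed the *lower* speed. It also gives two-machine games without a NE and proves NP-completeness on identical machines. All these results concern exact equilibria, and we know of no earlier bounds on approximate equilibria in this model. Delay-aversion corresponds to the FIFO condition for time-dependent networks; see [8].

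Approximate strong equilibria for fixed-length jobs were studied by Feldman and Tamir [5]. Nonexistence and hardness of approximate equilibria in weighted congestion games were studied in [3].

Several of our tools are borrowed. The greedy schedule is Graham's List-Scheduling [6], as used in [1, 9]. Our algorithm for two related machines is the procedure of [1, 9] with a new migration test. Long dummy jobs, and reductions that switch an unstable gadget on or off, appear in [1, 9]; for the latter see also [3]. Representing Boolean gates by players is a standard device, used for example in [10].

### 1.3 Our Contributions

For every $a>1$ we obtain the following thresholds.

| Machines | All $a$-bounded games | Negative $a$-bounded games |
|---|---|---|
| two identical | $\mu(a)$ | in $[a-1+1/a,\ \mu(a)]$ |
| $m$ identical, $3\le m\le7$ | $a$ | in $[a-1+1/a,\ a]$ |
| $m$ identical, $m\ge8$ | $a$ | $a$ |
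| two related | $a$ | $a$ |
| three related | $\infty$ | not addressed |

Section 2 gives the upper bounds. The main one is a restarting algorithm for two identical machines, whose analysis shows that restarts never delay an offer by a total factor above $a$. The case $a=1$ of our result for two related machines strengthens [1, Theorem 2.2]: an exact NE exists whenever the negative rates do not exceed the *higher* speed.

Section 3 gives the lower bounds and the hardness result. Three of the longer proofs appear in the appendix.

## 2 Approximate Equilibrium Existence and Computation

We begin by bounding the harm caused by an early start.

**Lemma 2.1.** In an $a$-bounded game the following hold.

1. If $0\le t\le at'$, then $c_i(t)\le a\,c_i(t')$.
2. If $t\le t'$ and $c_i(t)>c_i(t')$, then $i$ has negative deterioration with $a_i>1$, and $c_i(t)=b_i-(a_i-1)t$. Moreover, $b_i\le a\,c_i(x)$ for every $x\ge0$.
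3. Deleting jobs from a sequence processed at speed $1$ multiplies its completion time by at most $a$.

**Proof:** Suppose that $i$ has positive deterioration or that $a_i\le1$. Then $c_i$ is a maximum of affine functions with nonnegative coefficients. It is therefore nondecreasing, and $c_i(at')\le a\,c_i(t')$. This gives (1), and the premise of (2) cannot hold.

Otherwise, $c_i(t)=\max\{t+\tau_i,\ b_i-(a_i-1)t\}$ with $a_i>1$. For every $x\ge0$ we have $b_i\le p_i(x)+a_ix\le a\,c_i(x)$. In (1), both $b_i$ and $t+\tau_i$ are thus at most $a\,c_i(t')$. In (2), $t+\tau_i\le c_i(t')<c_i(t)$, so the second term attains the maximum.

For (3), process both sequences in parallel. The clock of the shorter one stays within $a$ times the clock of the longer one. A common job preserves this by (1), and a deleted job only advances the second clock. ∎

**Theorem 2.2.** Every $a$-bounded game on identical machines has an $a$-NE, computable in polynomial time. In this profile, no coalition can deviate so that all its members improve by a factor greater than $a$.

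**Proof:** Repeatedly choose a least loaded machine and give it the first unassigned job in its list. Consider a deviating coalition. Let $i$ be its first member to have been assigned, let $t$ be the original starting time of $i$, and let $j$ be its new machine.

When $i$ was assigned, the jobs already on $j$ had load at least $t$. They precede $i$ in $\pi_j$ and are outside the coalition, so they remain on $j$. By Lemma 2.1(3), the new starting time $t'$ of $i$ satisfies $t\le at'$. Hence $c_i(t)\le a\,c_i(t')$. ∎

On two identical machines we run the greedy rule, but restart whenever a job discovers that waiting for the other machine would have been much better. That job is then *pinned* to the other machine permanently.

**Algorithm 1: two identical machines**

Initially no job is pinned. Each *phase* starts from an empty schedule, with clocks $\ell_1=\ell_2=0$ and both machines at the heads of their lists.

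In each *step*, take the machine $j$ with the smaller clock among those that have not exhausted their lists, preferring machine 1 in a tie. It *examines* its next job $i$ at time $\ell_j$. To *accept* $i$ means to append it and set $\ell_j\leftarrow c_i(\ell_j)$.

1. If $i$ is pinned, accept it if it is pinned to $j$, and skip it otherwise.
2. If $i$ is unpinned and the other machine has not examined it in this phase, accept it.
3. Otherwise the other machine has accepted $i$, with completion time $C_i$. If $C_i\le\mu\,c_i(\ell_j)$, skip it. If not, pin $i$ to $j$ and start a new phase.

Output the schedule of the first phase in which both lists are exhausted.

**Theorem 2.3.** For every $a$-bounded game on two identical machines, Algorithm 1 computes a $\mu(a)$-NE in polynomial time.

**Proof Overview:** Unpinned jobs are stable by the test in line 3. The difficulty is that a pinned job is never tested again, while later restarts rearrange the jobs ahead of it. We prove that no offer ever exceeds $a$ times its value in *any* earlier phase. A pinned job therefore loses at most a factor of $a$ on its own machine, and the early offer that it abandoned remains early. The equation in (1) is exactly what makes these two estimates yield the factor $\mu$. The full proof is in the appendix. ∎

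**Theorem 2.4.** Every $a$-bounded game on two related machines has an $a$-NE, computable in polynomial time. In particular, an exact NE exists if no negative rate exceeds the higher speed.

**Proof:** Let the speeds be $s_1=1\ge s_2$. Put all jobs on machine 1 and consider them in the order $\pi_2$. At the turn of job $i$, let $f$ and $g$ be its offers from machines 1 and 2, and let $D=g+p_i(g)/s_2\ge c_i(g)$. Move $i$ to machine 2 if and only if
$$g<f\quad\text{and}\quad D\le a\,c_i(f).$$
The offer $g$ never changes afterwards, and the load of machine 2 never decreases. Let $f'$ be the final offer of machine 1 to $i$.

*Job $i$ stays and $f\le g$.* Its predecessors on machine 1 start by time $g$, so none of them moves later. Thus $f'=f$, and its cost is $c_i(f)\le a\,c_i(g)\le aD$.

*Job $i$ stays and $D>a\,c_i(f)$.* By Lemma 2.1, $f'\le af$ and $c_i(f')\le a\,c_i(f)<D$.

*Job $i$ moves.* If no predecessor of $i$ in $\pi_1$ moves later, then $D\le a\,c_i(f)=a\,c_i(f')$. Otherwise, consider the last such predecessor to move. At its turn, its starting time on machine 1 exceeded the load of machine 2, which was at least $D$. The jobs ahead of it remain on machine 1, so $c_i(f')\ge f'>D$. ∎

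## 3 Games with No Approximate Equilibrium

Throughout this section $a>1$ and $\alpha\ge1$.

### 3.1 Building Blocks

It is convenient to allow $\tau_i=0$ and *partial lists*. With partial lists, a job may select only a machine that lists it, and every job is listed somewhere. The next lemma, proved in the appendix, removes both conventions.

**Lemma 3.1.** Let $H$ be a game with partial lists.

1. If $H$ has no $\alpha$-NE, this remains true when its zero values $\tau_i$ are replaced by a sufficiently small positive number.
2. By adding fixed-length jobs, one can extend $H$ to a game $G$ with complete lists on the same machines, such that $H$ has an $\alpha$-NE if $G$ does, and $G$ has a NE if $H$ does.

Lists may be empty, so every lower bound below extends to more machines. We use the following jobs.

A **$\theta$-seeker** has $p(t)=\max\{0,a(\theta-t)\}$. At speed $1$ it completes at $a\theta-(a-1)t$ if it starts at $t\le\theta$, and at $t$ otherwise. Hence, in an $\alpha$-NE on identical machines with $\alpha<a$:

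- **(S1)** If some offer to a $\theta$-seeker equals $\theta$, it does not take an offer that equals $0$ or is at least $a\theta$.
- **(S2)** If some offer to a $\theta$-seeker is at most $\theta$, it does not take an offer of at least $a^2\theta$.

The symbol $[\theta]$ in a list denotes a new job, listed only there, with $p(t)=\max\{0,\theta-t\}$. It changes the clock from $t$ to $\max\{t,\theta\}$. Likewise, for $\kappa\ge1$, the symbol $\langle\kappa\rangle$ denotes a new job, listed only there, with $p(t)=(\kappa-1)t$. It multiplies the clock by $\kappa$.

A **herd from $\theta$ to $\theta'$** consists of jobs $h_0,\dots,h_{K-1}$ with
$$p_{h_k}(t)=\max\{\delta\theta_k,\ (a+\delta)\theta_k-at\},\qquad \theta_k=(1+\delta)^k\theta,$$
where $\delta>0$ is small and $\theta_K\ge\theta'$. They are listed consecutively, in this order, on exactly two machines of speed $1$.

**Observation 3.2.** Let $0\le\eta<1$ and $\alpha<a-(a-1)\eta$, and let $\delta$ be sufficiently small. Suppose that in an $\alpha$-NE one machine offers $h_0$ the time $\theta$ and the other offers at most $\eta\theta$. Then the whole herd is on the first machine and completes at $\theta_K\ge\theta'$.

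**Proof:** By induction, $h_k$ completes at $(1+\delta)\theta_k$ on the first machine, and at time at least $(a+\delta-(a-1)\eta)\theta_k$ on the other. For small $\delta$ the ratio exceeds $\alpha$. ∎

### 3.2 Games with Positive and Negative Deterioration Rates

**Theorem 3.3.** For every $\alpha<\mu(a)$, some $a$-bounded game on two identical machines has no $\alpha$-NE.

**Proof:** Let $\lambda=1+1/\mu$ and $\theta_k=\mu\lambda^k$, so that $\theta_1=\mu+1>a$. Choose $K$ with $\lambda^K\ge a$, and $0<\epsilon\le1/a$ with $(1-\epsilon)\mu>\alpha$. Let $u$ and $v$ be $1$-seekers, $q$ an $\epsilon$-seeker, and $z_k$ a $\theta_k$-seeker. The lists are
$$\pi_1=\big(u,\ [\epsilon],\ q,\ \langle\theta_1/a\rangle,\ z_1,\ \langle\lambda\rangle,\ z_2,\ \dots,\ \langle\lambda\rangle,\ z_K\big),$$
$$\pi_2=\big(q,\ \langle 1/(a\epsilon)\rangle,\ v,\ z_1,\ \dots,\ z_K,\ u\big).$$
Assume that an $\alpha$-NE exists.

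*Case 1: $u$ is on machine 1.* It completes at $a\ge a^2\epsilon$, so $q$ is on machine 2 by (S2). Then $q$ completes at $a\epsilon$, and $v$ starts and completes at time $1$.

We show by induction that every $z_k$ is on machine 1. Its offers are $\theta_k$ and $1$, with costs $\theta_k$ and $a\theta_k-(a-1)$. By (1), their ratio is
$$a-\frac{a-1}{\theta_k}\ \ge\ a-\frac{a-1}{\mu+1}\ =\ a-1+\frac1\mu\ =\ \mu\ >\ \alpha .$$
Thus machine 2 offers $u$ the time $1$, contradicting (S1).

*Case 2: $u$ is on machine 2.* By (S1), $q$ is on machine 1. Then $v$ starts at $0$ and completes at $a$.

We show by induction that every $z_k$ is on machine 2 and completes at $a\lambda^k$. Its offer there is $a\lambda^{k-1}<\theta_k$, with cost
$$a\theta_k-(a-1)a\lambda^{k-1}=a\lambda^{k-1}(\mu+2-a)=a\lambda^k .$$
Its offer from machine 1 is $\epsilon\theta_k/a$, with cost at least $(1-\epsilon)a\theta_k=(1-\epsilon)\mu\cdot a\lambda^k>\alpha\cdot a\lambda^k$. Thus $u$ starts at $a\lambda^K\ge a^2$, although machine 1 offers it $0$. This contradicts (S2). ∎

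With a third machine, one non delay-averse job suffices to match the greedy bound.

**Theorem 3.4.**

1. For every $\alpha<a$, some $a$-bounded game on three identical machines, with only one non delay-averse job, has no $\alpha$-NE.
2. For every $\alpha$, some game on three related machines, in which all jobs have positive deterioration, has no $\alpha$-NE.

**Proof:** For (1), let $u$ be an $a^2$-seeker, and let $p_x(t)=(a^2-1)t$ and $p_y(t)=(a^4-1)t$. The lists are
$$\pi_1=(u,x),\qquad \pi_2=([1],x,y,u),\qquad \pi_3=([a],y).$$
Assume that an $\alpha$-NE exists.

If $u$ is on machine 1, its cost is $a^3$. Then $x$ must be on machine 2, where it completes at $a^2$. Job $y$ has offers $a^2$ and $a$, so it is on machine 3. Now $u$ can reduce its cost to $a^2$ on machine 2, a contradiction.

If $u$ is on machine 2, then $x$ must be on machine 1, where its cost is $0$. Job $y$ has offers $1$ and $a$, so it is on machine 2 and completes at $a^4$. Now $u$ can reduce its cost from $a^4$ to $a^3$, a contradiction.

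For (2), use the same game with a number $\rho>2\alpha$ in place of $a$. Give machine 1 speed $1/\rho$, and make $u$, $[1]$ and $[\rho]$ fixed-length jobs of lengths $\rho^2$, $1$ and $\rho$. The choices of $x$ and $y$ are forced as before. In the first case $u$ improves from $\rho^3$ to $2\rho^2$, and in the second from $\rho^4+\rho^2$ to $\rho^3$. ∎

### 3.3 Games with Negative Deterioration Rates

The preceding constructions use growing jobs to amplify small differences. In negative games we use herds instead.

**Theorem 3.5.** There is a negative $a$-bounded game with no $\alpha$-NE

1. on two related machines, for every $\alpha<a$;
2. on two identical machines, for every $\alpha<a-1+1/a$.

**Proof:** For (1) we adjust the parameters of [1, Example 3.1]. The speeds are $1$ and $1/a$, with $\pi_1=(u,v)$ and $\pi_2=(v,u)$. Job $u$ is an $a$-seeker and $v$ has fixed length $1$. The following table gives a deviation in each profile.

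| Machines of $(u,v)$ | Deviating job | Old cost | New cost |
|---|---|---|---|
| $(1,2)$ | $u$ | $a^2$ | $a$ |
| $(2,2)$ | $v$ | $a$ | $1$ |
| $(2,1)$ | $u$ | $a^3$ | $a^2$ |
| $(1,1)$ | $v$ | $a^2+1$ | $a$ |

For (2), let $q$ be a $1$-seeker, let $u,z$ be $a$-seekers, and let $\mathcal H$ be a herd from $a^2$ to $a^3$. We apply Observation 3.2 with $\eta=1/a$. The lists are
$$\pi_1=(u,z,[1],q,\mathcal H),\qquad \pi_2=(q,z,\mathcal H,[a],u).$$

Suppose that in an $\alpha$-NE job $u$ is on machine 1. Then $q$ is on machine 2 by (S2), and so is $z$ by (S1). The herd has offers $a^2$ and $a$, and joins machine 1. Machine 2 then offers $u$ the time $a$, contradicting (S1).

So $u$ is on machine 2. If $q$ is also there, then $z$ follows it by (S1), and machine 1 offers $q$ the time $1$, contradicting (S1). Hence $q$ is on machine 1, and by (S2) job $z$ is not. The herd has offers $1$ and $a^2$, and joins machine 2. Then $u$ starts at time at least $a^3$, contradicting (S2). ∎

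Reaching the factor $a$ requires $\eta$ close to $0$, so a herd is useful only when one of its machines is occupied and the other is essentially empty. Our next construction places an input signal on one machine and feeds the herd's output back to the other. The herd's choice is then forced precisely when input and output disagree, and it rules this disagreement out.

**Theorem 3.6.** For every $\alpha<a$, some negative $a$-bounded game on eight identical machines has no $\alpha$-NE.

**Proof:** For $k\in\{1,2\}$ let $\bar k=3-k$. The machines are $X_k,A_k,B_k,Y_k$. There is one $a^2$-seeker $z$, and for each $k$ there are:

- a $1$-seeker $e_k$;
- three $a$-seekers $q_k,r_k,f_k$;
- an $a^2$-seeker $y_k$;
- a herd $\mathcal H_k$ from $a^2$ to $a^4$, to which we apply Observation 3.2 with $\eta=0$.

The lists are
$$\begin{aligned}
X_k&:\ (e_k,\ q_k,\ z,\ [a],\ r_k), & A_k&:\ (r_k,\ \mathcal H_k,\ [a^2],\ y_k),\\
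Y_k&:\ (y_k,\ [1],\ e_1,\ e_2,\ [a],\ q_{\bar k},\ f_k), & B_k&:\ (f_k,\ \mathcal H_k).
\end{aligned}$$
The *homes* of $e_k,q_k,r_k,f_k,y_k$ are $X_k,X_k,A_k,B_k,Y_k$, respectively. Away from home, each of these jobs follows a job $[\theta]$ with its own value of $\theta$, and so has length $0$.

Assume that an $\alpha$-NE exists. Call $k$ *active* if $y_k$ is at home. If $k$ is active, then $Y_k$ offers the time $a^3$ to each of $e_1,e_2,q_{\bar k},f_k$. Otherwise it offers $1$ to $e_1,e_2$ and $a$ to $q_{\bar k},f_k$. By (S1) and (S2):

- $e_k$ is at home if and only if both indices are active.
- $f_k$ is at home if and only if $k$ is active.
- $q_k$ is at home if and only if $\bar k$ is active. Here we use that its offer at home is at most $a$, and is $0$ when $\bar k$ is inactive.

**Claim 3.7.** Job $r_k$ is at home if and only if $k$ is active.

*Proof.* Suppose that $r_k$ is at home and $k$ is inactive. The herd has offers $a^2$ from $A_k$ and $0$ from $B_k$, so it joins $A_k$. Then $y_k$, which is on $A_k$, starts at time at least $a^4$, contradicting (S2).

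Suppose that $r_k$ is away and $k$ is active. The two offers are reversed, so the herd joins $B_k$. Then $A_k$ offers $y_k$ exactly $a^2$, contradicting (S1). ∎

We now consider the number of active indices.

*No index is active.* Job $z$ starts at $0$ on some $X_k$ and completes at $a^3$. By (S2), $r_k$ is at home.

*Only $k$ is active.* Both $e$-jobs and $q_k$ are away, while $q_{\bar k}$ is at home and completes at $a^2$. By (S1), $z$ is on $X_{\bar k}$. Thus $X_k$ offers $r_k$ exactly $a$, and by (S1) $r_k$ is away.

*Both indices are active.* On each $X_k$, job $e_k$ completes at $a$, and $q_k$ starts and completes at $a$. Choose $k$ such that $z$ is not on $X_k$. Then $X_k$ offers $r_k$ exactly $a$, and by (S1) $r_k$ is away.

Each case contradicts Claim 3.7. ∎

Together with Section 2, these theorems establish the table in Section 1.3. The factor $a$ is also the point at which the computational problem becomes easy.

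**Theorem 3.8.** Fix a rational $a>1$ and $1\le\alpha<a$. For negative $a$-bounded games on identical machines, with $m$ part of the input, it is NP-hard to distinguish games that have a NE from games that have no $\alpha$-NE. In particular, for rational $\alpha$, deciding whether such a game has an $\alpha$-NE is NP-complete.

## 4 Conclusions and Directions for Future Work

We determined how unstable a game with bounded negative deterioration can be on identical machines and on two related machines. On two identical machines, taking the benefit of waiting into account improves the guarantee from $a$ to $\mu(a)$. On three or more, no improvement is possible when growing jobs are allowed, and on eight or more none is possible even without them.

For negative games on $2\le m\le7$ identical machines, our bounds differ by less than $1$, but the exact threshold remains open. Another direction is to determine the threshold on three or more related machines when the positive rates are bounded as well, since Theorem 3.4(2) uses rates that grow with $\alpha$.

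## A Missing Proofs

**Proof of Theorem 2.3:** Every phase except the last pins a new job, so there are at most $n+1$ phases of at most $2n$ steps each. For $C,c\ge0$, the test $C>\mu c$ is equivalent to $C^2>(a-1)Cc+c^2$. Every clock value arises from at most $n$ affine operations. Hence the running time is polynomial.

Within a phase, the times of the steps are nondecreasing, and no job is accepted twice. Write $\bar\jmath$ for the machine other than $j$. Let $t^R_{ij}$ be the time at which machine $j$ examines job $i$ in phase $R$, if it does.

For a phase $P$ other than the last, let $k_P$ be the job pinned at its end, and let $d_P$ be the step of $P$ in which $k_P$ was accepted. Two phases *agree through step $g$* if their first $g$ steps have the same machines, jobs and outcomes. We use two facts.

- **(F1)** Phases $P$ and $P+1$ agree through step $d_P-1$. Indeed, only the status of $k_P$ has changed, and it is first examined in step $d_P$.
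- **(F2)** The machine that accepts $k_P$ makes no later step in $P$. Indeed, if the last step of $P$ occurs at time $t$, then $k_P$ completes after time $\mu\,c_{k_P}(t)\ge\mu t\ge t$.

The first claim shows that a job changes machines only if it completed well before the other machine reached it.

**Claim A.1.** Suppose that in phase $R$ an unpinned job $x$ is accepted by $\bar\jmath$, with completion time $C$, and is then skipped by $j$. If $j$ accepts $x$ in a later phase $R'$, then $\mu C\le t^R_{xj}$.

*Proof.* Let $d<d'$ be the steps of $R$ in which $x$ is accepted and skipped. Let $g\in[d,d']$ be maximal such that steps $d+1,\dots,g$ of $R$ are all made by $j$. Thus either $g=d'$, or step $g+1$ is made by $\bar\jmath$.

Phases $R$ and $R'$ do not agree through step $d$. By (F1), there is a first phase $P$ with $R\le P<R'$ and $d_P\le g$, and this phase agrees with $R$ through step $g$. In particular, the last step of $P$ comes after step $g$.

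Suppose that $k_P$ is accepted by $\bar\jmath$. Since $\bar\jmath$ makes step $d$, (F2) gives $d_P\ge d$. By the choice of $g$, it follows that $d_P=d$ and $k_P=x$. If $g=d'$, then $j$ skips $x$ in $P$, so $x$ is not pinned in $P$. If $g<d'$, then $\bar\jmath$ makes step $g+1$ in $P$ as well, contrary to (F2). Both cases are impossible.

So $k_P$ is accepted by $j$, at a step before $d'$, with the same completion time $C'$ in $P$ and in $R$. Therefore $C'\le t^R_{xj}$. The last step of $P$ is made by $\bar\jmath$ after step $d$, hence at a time $t\ge C$. As this step pins $k_P$,
$$\mu C\le\mu\,c_{k_P}(t)<C'\le t^R_{xj}.\qquad∎$$

**Claim A.2.** At every moment of a phase $R'$, if $i$ is the next job of machine $j$ and $j$ examined $i$ in an earlier phase $R$, then $\ell_j\le a\,t^R_{ij}$.

*Proof.* We use induction on the steps of $R'$, for all earlier phases simultaneously. Initially both clocks are $0$.

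Consider a step in which $j$ examines $x$ at time $t$ and advances to $i$. Let $R$ be an earlier phase in which $j$ examined $i$. By the induction hypothesis, $t\le a\,t^R_{xj}\le a\,t^R_{ij}$. This suffices if $j$ now skips $x$. If $j$ accepts $x$ in both phases, Lemma 2.1(1) gives $c_x(t)\le a\,c_x(t^R_{xj})=a\,t^R_{ij}$.

It remains to consider the case in which $j$ accepts $x$ now but skipped it in $R$. Pins are permanent, so $x$ was unpinned in $R$ and had been accepted by $\bar\jmath$. Let $C=c_x(t^R_{x\bar\jmath})$. By Claim A.1, $\mu C\le t^R_{xj}=t^R_{ij}$, so it is enough to show that $c_x(t)\le a\mu C$.

*Job $x$ is unpinned in $R'$.* Then $\bar\jmath$ has not yet examined it, so the next job $y$ of $\bar\jmath$ is $x$ or precedes $x$ in $\pi_{\bar\jmath}$. By the choice of the stepping machine and the induction hypothesis,
$$t\le\ell_{\bar\jmath}\le a\,t^R_{y\bar\jmath}\le a\,t^R_{x\bar\jmath}.$$
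Hence $c_x(t)\le aC\le a\mu C$.

*Job $x$ was pinned to $j$ in a phase $Q<R'$.* The pinning test and Lemma 2.1(2) give
$$\mu\,c_x(t^Q_{xj})<c_x(t^Q_{x\bar\jmath})\le b_x\le aC .$$
The induction hypothesis for $Q$ gives $t\le a\,t^Q_{xj}$. Hence
$$c_x(t)\le a\,c_x(t^Q_{xj})\le a^2C/\mu\le a\mu C,$$
where the last inequality uses $\mu^2\ge a$. ∎

In the last phase every job is accepted exactly once, and the examination times are the offers in the output profile. Unpinned jobs satisfy the $\mu$-NE condition by line 3.

Consider a job $k$ pinned to $j$ in phase $Q$. Put $r=t^Q_{k\bar\jmath}$ and $\gamma=c_k(t^Q_{kj})$. Then $c_k(r)>\mu\gamma$, and Lemma 2.1(2) gives $a_k>1$, $c_k(r)=b_k-(a_k-1)r$ and $b_k\le a\gamma$.

By Claim A.2 and Lemma 2.1(1), the final cost of $k$ is at most $a\gamma$. By Claim A.2, its final offer from $\bar\jmath$ is at most $ar$. Its cost there would thus be at least
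$$b_k-(a_k-1)ar\ =\ a\,c_k(r)-(a-1)b_k\ >\ a\gamma\,\big(\mu-(a-1)\big)\ =\ a\gamma/\mu .$$
So $k$ cannot improve by a factor greater than $\mu$. ∎

**Proof of Lemma 3.1:** For (1), each of the finitely many profiles has a deviation satisfying a strict inequality $C>\alpha C'$. Completion times are continuous in the values $\tau_i$, so all these inequalities survive a small perturbation.

For (2), let $T>0$ bound the completion time of every subsequence of every partial list on its machine. Let $s$ be the lowest speed. Add $K>2\alpha m/s$ *blockers* of fixed length $L>\alpha T$. The complete list of a machine consists of its partial list, then the blockers in a common order, and then the remaining jobs.

Suppose that some machine has no blocker. Another machine has at least $K/m$ blockers, and the last of them has cost at least $KL/m$. On the blocker-free machine its cost would be at most $T+L/s\le2L/s$, which is smaller by a factor greater than $\alpha$. Thus, whenever the blockers satisfy the $\alpha$-NE condition, every machine has one.

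In that case an original job pays at least $L>\alpha T$ on a machine that did not list it, and at most $T$ on a machine that did. Every $\alpha$-NE of $G$ therefore restricts to an $\alpha$-NE of $H$.

Conversely, given a NE of $H$, add the blockers in their common order, each to a machine minimizing its completion time. All blockers play best responses, so every machine receives one. No original job gains a beneficial deviation. ∎

**Proof of Theorem 3.8:** By increasing $\alpha$ slightly, we may assume that it is rational. Fix the eight-machine game $H$ of Theorem 3.6, with partial lists, rational parameters and positive values $\tau_i$, so that it has no $\alpha$-NE. Let $W$ be the largest $b_i$ in $H$. All rates in $H$ are at least $1$, so its jobs have constant lengths from time $W$ on.

We reduce from 3-SAT. Add a machine for every literal and every clause, and the following jobs.

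- For each variable, a job of fixed length $aW$, listed first on its two literal machines.
- For each occurrence of a literal in a clause, a *reader*, listed on the literal machine and on the clause machine. The clause machine is its home.
- For each machine of $H$, a *switch*, listed first on that machine, which is its home, and also on all clause machines.
- For each literal machine and each clause machine, a *pad* of fixed length $W$, listed only there.

A literal machine lists its variable job, its pad, and then its readers. A clause machine lists its readers, its pad, and then the switches.

Let $N$ be the total number of readers and switches. Each of them has
$$p(t)=\max\{\tau,\ a(W-t)\},\qquad \tau=\frac{W}{2N}\min\Big\{1,\ \frac a\alpha-1\Big\}.$$
Then $2\tau\le W$ and $\alpha(W+N\tau)<aW$. Away from home, these jobs follow a pad and have length $\tau$. At home their cost is at least $aW$. Call a literal true if its machine holds the variable job.

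*Suppose that the formula is unsatisfiable,* and consider an $\alpha$-NE. Some clause has only false literals. Each of its readers pays at most $W+N\tau$ on its literal machine, so none is at home. Every switch then pays at most $W+N\tau$ on this clause machine, so no switch is at home. The jobs of $H$ thus form an $\alpha$-NE of $H$, a contradiction.

*Suppose that the formula is satisfiable.* Place the variable jobs according to a satisfying assignment; each has the same cost on both its machines. Put the readers of true literals at home, the other readers on their literal machines, and all switches at home. These jobs play best responses:

- A reader of a true literal pays at most $aW+2\tau$, and would start no earlier than $aW+W$ on its literal machine.
- A reader of a false literal pays at most $W+N\tau<aW$.
- A switch pays $aW$, and would start no earlier than $aW+W$ on any clause machine.

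All machines of $H$ are now busy until time $aW$, so the jobs of $H$ behave as fixed-length jobs. Repeatedly choose a least loaded machine of $H$ that lists an unassigned job, and give it the first such job. Every job of $H$ then starts at its earliest offer, which is a best response. These jobs do not affect the offers to any other job, so the profile is a NE.

Finally, apply Lemma 3.1(2). The game is negative, so we may take $T=\sum_i b_i$, and the construction is polynomial. It adds only fixed-length jobs and preserves both conclusions. Membership in NP follows by checking all unilateral deviations from a given profile. ∎
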